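\documentclass[a4paper, 12pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Eta}{\mathrm{H}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{literature*}{Related literature}

\begin{document}

\title{A Short Proof of the Cut-off Property\\ in Selective Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan (2024) studies contests that award a fixed number of prizes to agents with i.i.d.\ private types, a binary effort choice, and an effort cost that is continuous and strictly increasing in type. The main theorem says that, in a symmetric equilibrium, the cut-off strategy alone determines selection efficiency and societal cost. We prove it with a single identity. Efficiency is proportional to the covariance between ability and selection, so it depends on the allocation rule only through the reward for effort, and that reward equals the marginal type's cost. The proof does not require the rule to be symmetric. We also give short proofs of Yan's other two theorems, which concern symmetric rules: the description of the feasible cut-offs and, for a continuous and strictly increasing type distribution, of the optimal one.

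{\bf Keywords:} selective contest, selection efficiency, effort cost, cut-off equilibrium, covariance
\end{abstract}

\section{Introduction}

A school that fills its seats by examination learns something about its applicants, but they pay for this information with effort that may have no other use. A school that draws lots imposes no such cost and learns nothing. Many rules lie between the two, and one might expect some of them to select better than others at the same level of effort.

Yan (2024) shows that this cannot happen when effort is binary. In that model, types are independent and identically distributed, the cost of effort is continuous and strictly increasing in type, and every prize must be awarded. The agents who exert effort in a symmetric equilibrium are those whose types lie below a cut-off. The main theorem (Yan, 2024, Theorem 1) states that all rules inducing the same cut-off strategy have the same selection efficiency and the same societal cost. The rest of that paper is built on this reduction to one dimension.

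The original proof first solves a linear system for two interim winning probabilities, one for each action. It then reverses both by Bayes' theorem, weights two conditional mean types by the resulting posteriors, and simplifies.

We show that none of these quantities has to be computed. Measure each type from the population mean. The part of an agent's winning probability that she receives regardless of effort then contributes nothing to efficiency. What remains is the gain from effort, which the marginal type's indifference fixes. The calculation occupies one line, equation \eqref{eq:key}, and explains why the details of the rule drop out. It also covers asymmetric rules, which the original theorem excludes.

Yan's two other theorems, on symmetric rules, can be shortened as well. The feasible cut-offs are found without expanding any binomial sum. When the type distribution is continuous and strictly increasing, the optimal cut-off is found without a case analysis. We prove all three theorems from the definitions. The only outside result we use is a textbook formula for the concave envelope, which is needed to state the third.

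\begin{literature*}
The closest work is Yan (2024), and we know of no other proof of its theorems. The model and the three results are due to that paper. So are several devices that we keep: the indifference condition, the allocation vector, the intermediate value argument for feasibility, and the idea of setting efficiency to zero at infeasible points before concavifying. Our contribution is the shorter arguments.

The tools are standard. Expressing a designer's objective through interim allocations is familiar from Myerson (1981) and Border (1991). Li and Qiu (2026) use this approach to weigh matching efficiency against agents' utility when signals are continuous. Ghosh and Kleinberg (2014) study threshold equilibria in contests with a binary participation decision. Centering a variable to discard a constant is the usual way to compute a covariance. Optimizing through a concave envelope underlies the ironing of Myerson (1981) and the concavification of Kamenica and Gentzkow (2011).
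\end{literature*}

Section \ref{sec:model} recalls the model, and Section \ref{sec:cutoff} proves the main theorem in full. Sections \ref{sec:feasible} and \ref{sec:optimal} treat the feasible and the optimal cut-offs, with proofs in Appendix \ref{app:proofs}. Section \ref{sec:conclusion} closes the paper.

\section{Model}
\label{sec:model}

\subsection{The Contest}

There are $n$ agents and $m$ identical prizes, with $0<m<n$. The private types $\theta_i\in[0,1]$ are independent, with common distribution $F$ and mean $\mu>0$. A lower type is more able. Each agent chooses high effort $H$, at cost $c(\theta_i)$, or low effort $L$, at no cost. The function $c:[0,1]\to\mathbb{R}_+$ is strictly increasing and continuous; we return to continuity at the end of Section \ref{sec:cutoff}.

An allocation rule $q$ gives agent $i$ the expected prize $q_i(a)\geq0$ at the action profile $a\in\{H,L\}^n$. Her payoff is $q_i(a)$ less her effort cost. Yan places three restrictions on the rule.

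\begin{assumption}
\label{ass:total}
All prizes are awarded: $\sum_i q_i(a)=m$ at every profile $a$.
\end{assumption}

\begin{assumption}
\label{ass:sym}
The rule is symmetric: $q_i(a)$ is a function, the same for all $i$, of $a_i$ and the number of agents choosing $H$.
\end{assumption}

\begin{assumption}
\label{ass:cap}
Nobody receives more than one prize: $q_i(a)\leq1$ for all $i$ and $a$.
\end{assumption}

The main theorem needs only the first of these.

\subsection{Principal's Problem}

For a given $\lambda>0$, the principal chooses a rule and a symmetric equilibrium of it to maximize $\eta-\lambda C$. The two terms are defined as follows, with $a$ denoting the random equilibrium action profile.

\begin{definition}[Selection efficiency]
$\displaystyle \eta=1-\frac1{m\mu}\,\E\Big[\sum_i\theta_i\,q_i(a)\Big]$.
\end{definition}

\begin{definition}[Societal cost]
$\displaystyle C=\frac1n\,\E\Big[\sum_i c(\theta_i)\,\mathbf 1[a_i=H]\Big]$.
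\end{definition}

\section{The Cut-off Property}
\label{sec:cutoff}

We identify a pure strategy with the set $T\subseteq[0,1]$ of types that choose $H$. Suppose that all of agent $i$'s rivals use $T$. Their actions are independent of $\theta_i$, so her expected prize depends only on her own action. Write it as $b_i$ if she chooses $L$ and as $b_i+\Delta_i$ if she chooses $H$. We call $\Delta_i$ her {\it reward for effort}. Then $T$ is a symmetric equilibrium exactly when, for every $i$,
\begin{equation}
\label{eq:br}
c\leq\Delta_i\ \text{ on } T,\qquad c\geq\Delta_i\ \text{ outside } T.
\end{equation}
Define the {\it cut-off} of $T$ as $s=\sup T$, with $s=0$ if $T$ is empty.

\begin{lemma}
\label{lem:cutoff}
A symmetric equilibrium $T$ is $[0,s)$ or $[0,s]$. Unless $T$ is $\varnothing$ or $[0,1]$, we have $\Delta_i=c(s)$ for every $i$.
\end{lemma}

\begin{proof}
Since $c$ is strictly increasing, \eqref{eq:br} places every type in $T$ below every type outside $T$. If both sets are nonempty, then $s$ lies in the closure of each, and continuity gives $c(s)\leq\Delta_i\leq c(s)$.
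\end{proof}

The action of type $s$ itself matters only if $F$ has an atom there. Yan settles it by a tie-breaking convention. The statement below holds under any convention.

\begin{theorem}[Yan, 2024, Theorem 1]
\label{thm:cutoff}
Let $q$ satisfy Assumption \ref{ass:total}, and let $T$ be a symmetric equilibrium with cut-off $s$. Then
\begin{equation}
\label{eq:main}
C=\int_T c(\theta)\,\D F(\theta),\qquad
\eta=\frac{n\,c(s)}{m\mu}\int_T(\mu-\theta)\,\D F(\theta).
\end{equation}
In particular, given $c$ and $F$, the cut-off strategy determines $C$ and $\eta$, whichever rule induces it.
\end{theorem}

\begin{proof}
{\bf Societal cost.} The first formula is the definition of $C$.

{\bf Selection efficiency.} We have $\E[q_i(a)\mid\theta_i]=b_i+\Delta_i\mathbf 1[\theta_i\in T]$. Using first $\sum_i q_i=m$ and then $\E[\mu-\theta_i]=0$, we get
\begin{equation}
\label{eq:key}
m\mu\,\eta=\sum_i\E\big[(\mu-\theta_i)\,q_i(a)\big]=\sum_i\Delta_i\int_T(\mu-\theta)\,\D F(\theta).
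\end{equation}
If $T$ is $\varnothing$ or $[0,1]$, the integral is zero. Otherwise every $\Delta_i$ equals $c(s)$ by Lemma \ref{lem:cutoff}.
\end{proof}

Each summand in \eqref{eq:key} is the covariance between an agent's ability $-\theta_i$ and her prize. A covariance ignores the constant $b_i$, and equilibrium leaves no freedom in $\Delta_i$. The rule therefore has no remaining way to affect efficiency.

For the rest of the paper, the cut-off $s$ stands for the strategy $T_s=[0,s)$ if $s<1$, and for $T_1=[0,1]$ if $s=1$. Under a symmetric rule, all agents have the same reward for effort against $T_s$. Denote it by $\Delta(s,q)$, and put $\phi(s,q)=\Delta(s,q)-c(s)$. Condition \eqref{eq:br} then reads
\begin{equation}
\label{eq:phi}
\phi(s,q)\leq0\ \text{ if } s<1,\qquad \phi(s,q)\geq0\ \text{ if } s>0.
\end{equation}

Continuity of $c$ is implicit in Yan's theorem: that paper inverts $c$ on the whole of $[c(0),c(1)]$ and then works with \eqref{eq:phi}. If \eqref{eq:phi} is adopted as the definition of equilibrium, our proof needs no continuity, because \eqref{eq:phi} itself supplies $\Delta=c(s)$ for $0<s<1$. For equilibria defined by best responses, the hypothesis cannot be dropped.

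\begin{example}
Take $n=2$, $m=1$ and $F$ uniform. Let $c(\theta)=\theta/4$ for $\theta<1/2$ and $c(\theta)=\theta$ otherwise. Suppose that ties are split evenly and that an agent who alone chooses $H$ wins with probability $v$. The reward for effort is $v-1/2$, whatever the rival does. Both $v=3/4$ and $v=7/8$ therefore induce $T=[0,1/2)$. By \eqref{eq:key}, their efficiencies are $1/8$ and $3/16$.
\end{example}

\section{Feasible Set of Equilibrium Cut-offs}
\label{sec:feasible}

Consider a rule satisfying Assumptions \ref{ass:total} and \ref{ass:sym}. When $k$ agents choose $H$, let $v_k$ be the total that they receive, so that $v_0=0$ and $v_n=m$. By symmetry, each of them gets $v_k/k$, and each of the others gets $(m-v_k)/(n-k)$. Such rules thus correspond exactly to the {\it allocation vectors} $\bs v=(v_1,\dots,v_{n-1})\in[0,m]^{n-1}$. We order these vectors coordinatewise.

\begin{theorem}[Yan, 2024, Theorem 2]
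\label{thm:feasible}
Let $\bs v_{\min}\leq\bs v_{\max}$ be allocation vectors. A cut-off $s$ is an equilibrium under some $\bs v$ with $\bs v_{\min}\leq\bs v\leq\bs v_{\max}$ if and only if
\begin{equation*}
\phi(s,\bs v_{\min})\leq0\ \text{ if } s<1,\qquad \phi(s,\bs v_{\max})\geq0\ \text{ if } s>0.
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix \ref{app:feasible}.
\end{proof}

Raising $v_k$ helps the agents who exert effort and hurts the others, profile by profile. This is all that the proof needs to know about $\phi$, apart from its being affine in $\bs v$.

Assumption \ref{ass:cap} amounts to $\underline{\bs v}\leq\bs v\leq\bar{\bs v}$, where $\underline v_k=\max\{0,m-n+k\}$ and $\bar v_k=\min\{k,m\}$. The rule $\bar{\bs v}$ is the {\it standard contest}, which serves high-effort agents first. Between the bounds lies the {\it pure lottery} $\bs v_r=(km/n)_{k}$, which gives everyone $m/n$. Let $\cl S$ be the set of cut-offs that are equilibria under some rule satisfying all three assumptions.

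\begin{corollary}
\label{cor:feasible}
$\cl S=\{0\}\cup\{s:\phi(s,\bar{\bs v})\geq0\}$. The cut-off $0$ is an equilibrium under $\bs v_r$. Any other $s\in\cl S$ is an equilibrium under $t\bar{\bs v}+(1-t)\bs v_r$, where $t=c(s)/\Delta(s,\bar{\bs v})$.
\end{corollary}

\begin{proof}
The pure lottery has $\Delta=0$, so it induces $0$. If $s\in\cl S$ is positive, Theorem \ref{thm:feasible} gives $\phi(s,\bar{\bs v})\geq0$. Conversely, if $s>0$ and $\phi(s,\bar{\bs v})\geq0$, then $\Delta(s,\bar{\bs v})\geq c(s)>0$. Hence $t\in(0,1]$, and the mixture has reward $t\,\Delta(s,\bar{\bs v})=c(s)$.
\end{proof}

The mixture is an explicit instance of the one-parameter families in Yan (2024, Proposition 3). We do not claim that its equilibrium is unique.

\section{Optimal Contest}
\label{sec:optimal}

Assume now that $F$ is atomless and strictly increasing on $[0,1]$. This holds when $F$ has a positive density, as in Yan's treatment of this problem. Write $C(s)$ and $\eta(s)$ for the expressions in \eqref{eq:main} with $T=T_s$. The function $C$ is a continuous increasing bijection from $[0,1]$ onto $I=[0,C(1)]$. On $I$, define
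\begin{equation*}
\Eta_0(x)=\eta(C^{-1}(x))\cdot\mathbf 1[x\in C(\cl S)]
\end{equation*}
and
\begin{equation}
\label{eq:cav}
\bar\Eta_0(x)=\max\big\{\alpha\Eta_0(x_1)+(1-\alpha)\Eta_0(x_2):\ \alpha x_1+(1-\alpha)x_2=x\big\},
\end{equation}
where $x_1,x_2\in I$ and $\alpha\in[0,1]$. For a bounded function on an interval, the supremum over such two-point averages is its least concave majorant (Rockafellar, 1970, Corollary 17.1.5). Thus $\bar\Eta_0$ is concave, and the maximizers of $\bar\Eta_0(x)-\lambda x$ form the interval
\begin{equation*}
M_\lambda=\{x\in I:\ \bar\Eta_0'(x+)\leq\lambda\leq\bar\Eta_0'(x-)\}.
\end{equation*}
At an end of $I$, the inequality involving the undefined derivative is omitted. Yan's generalized inverse $\bar\Eta_0^{\prime-1}(\lambda)$ selects an endpoint of $M_\lambda$: its only point if there is just one, and either end otherwise.

\begin{theorem}[Yan, 2024, Theorem 3]
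\label{thm:optimal}
Let $F$ be atomless and strictly increasing, and let $\lambda>0$. Then $M_\lambda$ is nonempty and compact. If $C^*=\bar\Eta_0^{\prime-1}(\lambda)$ is either of its endpoints, then $s^*=C^{-1}(C^*)$ belongs to $\cl S$ and maximizes $\eta(s)-\lambda C(s)$ over $\cl S$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:optimal}.
\end{proof}

Averaging cannot raise a maximum. Concavification therefore only fills in the gaps between the original maximizers, and the two outermost ones remain the endpoints. Corollary \ref{cor:feasible} then provides a rule under which $s^*$ is an equilibrium.

\section{Conclusion}
\label{sec:conclusion}

In Yan's model, the cut-off property follows from two facts. A fixed supply of prizes makes efficiency proportional to a covariance, and binary effort makes the interim allocation a step function whose height is set by the marginal type. Neither fact involves the symmetry of the rule or the limit of one prize per agent. Those restrictions affect which cut-offs the principal can induce, but not the payoff she obtains from a given one.

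\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. {\it Econometrica}, 59(4), 1175--1187.
\item Ghosh, A., \& Kleinberg, R. (2014). Behavioral mechanism design: Optimal contests for simple agents. arXiv:1406.1790.
\item Kamenica, E., \& Gentzkow, M. (2011). Bayesian persuasion. {\it American Economic Review}, 101(6), 2590--2615.
\item Li, Y., \& Qiu, X. (2026). Allocating resources under strategic misrepresentation. arXiv:2603.04173.
\item Myerson, R. B. (1981). Optimal auction design. {\it Mathematics of Operations Research}, 6(1), 58--73.
\item Rockafellar, R. T. (1970). {\it Convex analysis}. Princeton University Press.
\item Yan, P. (2024). Balancing selection efficiency and societal costs in selective contests. arXiv preprint, September 2024.
\end{list}

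\begin{appendices}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:feasible}}
\label{app:feasible}

\begin{proof}
Fix $s$, and let $K$ be the number of an agent's rivals whose types lie in $T_s$. The law of $K$ is binomial and does not depend on $\bs v$. Hence
\begin{equation}
\label{eq:affine}
\phi(s,\bs v)=\E\left[\frac{v_{K+1}}{K+1}-\frac{m-v_K}{n-K}\right]-c(s)
\end{equation}
is affine and nondecreasing in $\bs v$. Its values over $\bs v_{\min}\leq\bs v\leq\bs v_{\max}$ therefore fill the interval $[\phi(s,\bs v_{\min}),\phi(s,\bs v_{\max})]$. The stated inequalities say exactly that this interval contains a value satisfying \eqref{eq:phi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}
\label{app:optimal}

\begin{proof}
{\bf Existence.} Since $c$ and $F$ are continuous, \eqref{eq:affine} and Corollary \ref{cor:feasible} show that $\cl S$ is compact. The function $\eta$ is continuous. It is also nonnegative, because $\int_0^s(\mu-\theta)\,\D F=\int_s^1(\theta-\mu)\,\D F$ and at least one of these integrands is nonnegative on its range. So $\Eta_0$ is upper semicontinuous. Consequently the maximum in \eqref{eq:cav} is attained, and $g(x)=\Eta_0(x)-\lambda x$ attains its maximum $u$ on a nonempty compact set $A$.

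{\bf Optimality.} By \eqref{eq:cav}, $\bar\Eta_0(x)-\lambda x$ is the largest value of $\alpha g(x_1)+(1-\alpha)g(x_2)$ subject to $\alpha x_1+(1-\alpha)x_2=x$. It is at most $u$, with equality exactly when $x$ is a convex combination of two points of $A$. Hence $M_\lambda=[\min A,\max A]$, and both endpoints maximize $g$.

Finally, $0\in C(\cl S)$ and $g(0)=0$, whereas $g(x)=-\lambda x<0$ outside $C(\cl S)$. Thus $A\subseteq C(\cl S)$. On that set, $g(C(s))=\eta(s)-\lambda C(s)$ is the principal's payoff by Theorem \ref{thm:cutoff}.
\end{proof}

\end{appendices}

\end{document}
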